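\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumerate}

\title{Extracting Probabilistic Automata of Any Size\\ from Language Models is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

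\begin{document}
\maketitle

\begin{abstract}
We ask whether the approximate minimization of a language model can return a probabilistic automaton, that is, a hidden Markov model, instead of an automaton with weights of arbitrary sign. We show that this is NP-hard even after very large concessions in size and accuracy. The language model is a distribution over binary strings, given explicitly by a weighted finite automaton (WFA) with $k$ states. For an absolute constant $c>0$ and every $C$, it is NP-hard to tell whether some $k$-state probabilistic automaton gives every string its probability up to a factor $1\pm k^{-C}$, or all probabilistic automata with at most $2^{k^c}$ states are at total variation distance at least $1-2^{-k^c}$. Hence, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm extracts an accurate probabilistic automaton, of whatever size, from a black box. This holds even if the black box is itself a small probabilistic automaton that can be prompted at will, a case in which it can be learned efficiently in other representations. We also rule out every polynomial approximation factor in the spectral norm of the Hankel matrix.
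\end{abstract}

\section{Introduction}

Replacing a trained language model by a finite automaton makes it cheaper to run and easier to inspect~\citep{Ayache,Weiss}. \citet{LPR21} treat this task as \emph{approximate minimization}: given a black box and a size $k$, one looks for the closest weighted finite automaton (WFA) with $k$ states. Over a one-letter alphabet, they obtain an asymptotically optimal solution in the spectral norm from the theory of \citet{AAK}. They also point out a defect that is common to spectral methods. The extracted automaton need not be probabilistic, since its weights, and even its values, can be negative.

The object one would like to obtain is a \emph{probabilistic automaton} (PA), or hidden Markov model. Its weights are probabilities, and its graph describes an actual mechanism that generates the strings. Such models are distilled from large language models in practice~\citep{Zhang}. The known hardness results for PAs either fix the number of states~\citep{AbeWarmuth,KieferWachter} or restrict the learner to random examples~\citep{Kearns}. They leave open the natural remedy, which is to query the black box and to allow the extracted automaton many more states than necessary. There is reason to hope that this could work: \citet{LiuMoitra} proved that every hidden Markov model can be learned from queries in polynomial time, although their output is not an automaton.

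In this paper we prove that the remedy fails. Queries do not help, since the problem stays hard when the language model is handed over as a WFA. Extra states do not help either, since the gap we obtain is between $k$ and $2^{k^c}$ states. To our knowledge, no NP-hardness result allowing even an arbitrary polynomial increase in size was known for this problem.

The key point is a way to hide a bit. We construct two distributions, each generated by a small PA, that give almost the same probability to every string. A WFA can therefore combine them with negative coefficients and still compute a distribution. A PA, however, is essentially forced to use nonnegative coefficients, unless it is exponentially large. We use the two distributions to encode a randomized satisfying assignment of a formula. Up to a tiny error, the resulting language model depends only on low-order moments of the assignment, and we can compute these moments without knowing whether the formula is satisfiable. Any PA of moderate size that resembles the model then certifies that it is.

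\paragraph*{Contributions}
Our results, all over a two-letter alphabet, are as follows.
\begin{itemize}
\item We prove that it is NP-hard to distinguish WFAs that are within relative error $k^{-C}$ of a $k$-state PA on every string from WFAs at total variation distance at least $1-2^{-k^c}$ from all PAs with at most $2^{k^c}$ states (Theorem~\ref{thm:main}).
\item We deduce that, unless $\mathrm{NP}=\mathrm{RP}$, hidden Markov models cannot be learned \emph{as hidden Markov models} in polynomial time. This holds with conditional queries, with no restriction on the size of the output, and with an error close to $1$ (Theorem~\ref{thm:blackbox}).
\item We show that spectral-norm approximate minimization with nonnegative weights is NP-hard within every polynomial factor, even if $2^{k^c}$ states are allowed (Theorem~\ref{thm:spectral}).
\item We give an explicit construction that hides a bit from an observer but binds a PA to it (Lemmas~\ref{lem:hide} and~\ref{lem:bind}). The proofs are elementary and do not use the PCP theorem.
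\end{itemize}

\section{Background}
This section fixes the notation and the classes of models that we compare.

\subsection{Notation}
Let $\Sigma=\{0,1\}$ and $[J]=\{1,\dots,J\}$, and let $\F_m$ be the field with $m$ elements. Vectors and matrices are in bold, $\mat{1}$ is the all-ones vector and $\mat{I}$ is the identity matrix. The spectral and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$. The letter $U$ denotes the uniform distribution on a finite set that will be clear from the context, and $\KL$ is the relative entropy in natural logarithms. A distribution $\nu$ is \emph{$L$-flat} if $\nu(x)\leq e^LU(x)$ for all $x$. In that case $\KL(\nu\|U)\leq L$.

The \emph{overlap} of a distribution $P$ on $\Sigma^T$ with a nonnegative function $Q$ on $\Sigma^*$ is
\begin{equation*}
\ov(P,Q)=\sum_{w\in\Sigma^T}\min\{P(w),Q(w)\}.
\end{equation*}
If $Q$ is a distribution, its total variation distance from $P$ is $1-\ov(P,Q)$. For every $\mathcal{E}\subseteq\Sigma^T$,
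\begin{equation}\label{eq:event}
\ov(P,Q)\leq P(\Sigma^T\setminus\mathcal{E})+Q(\mathcal{E}).
\end{equation}

\subsection{Hankel Matrix and WFAs}
A WFA with $N$ states consists of vectors $\balpha,\bbeta\in\R^N$ and matrices $\mat{A}_0,\mat{A}_1\in\R^{N\times N}$. It computes the function $f(w)=\balpha^\top\mat{A}_w\bbeta$, where $\mat{A}_w=\mat{A}_{w_1}\cdots\mat{A}_{w_{|w|}}$. We will describe WFAs as programs that read a string from left to right and may branch, each branch carrying a weight. The states are the possible contents of the memory, and $f(w)$ is the sum, over all runs, of the product of the weights.

The \emph{Hankel matrix} of $f:\Sigma^*\to\R$ has entries $\mat{H}_f(x,y)=f(xy)$ for $x,y\in\Sigma^*$. We set $\norm{\mat{H}_f}=\infty$ when it does not define a bounded operator on $\ell^2$.

\begin{remark}\label{rem:hankel}
We always have $\norm{\mat{H}_f}\geq\norm{f}_2$, because $f$ is the column indexed by the empty string. Equality holds if $f$ is supported on a single length $T$. Indeed, the nonzero part of $\mat{H}_f$ is then a direct sum of submatrices indexed by $\Sigma^t\times\Sigma^{T-t}$, each of Frobenius norm $\norm{f}_2$.
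\end{remark}

\subsection{Probabilistic Automata}\label{sec:pa}
A PA is a WFA with nonnegative weights such that $\balpha^\top\mat{1}=1$ and $(\mat{A}_0+\mat{A}_1)\mat{1}+\bbeta=\mat{1}$. Our lower bounds hold for a larger class, so they do not depend on conventions about normalization or termination.

\begin{definition}
A \textbf{positive model} on $\Sigma^T$ is a WFA with nonnegative weights whose function $Q$ satisfies $\sum_{w\in\Sigma^T}Q(w)\leq1$.
\end{definition}

Every PA is a positive model, and so is every hidden Markov model observed for $T$ steps. The PAs that we construct emit exactly $T$ letters, so they are also hidden Markov models.

A black box for a distribution on $\Sigma^T$ answers two kinds of queries~\citep{Mahajan}. A \emph{sampling query} specifies a prefix $x$, possibly empty, and receives a random continuation of $x$. A \emph{probability query of precision $\delta$} specifies strings $x,y$, and receives any number within a factor $1\pm\delta$ of the conditional probability that the prefix $x$ is followed by $y$.

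\subsection{Independent Sets and Quadratic Forms}
Nonnegativity will enter our argument through the following classical result.

\begin{theorem}[\citet{MS}]\label{thm:ms}
Let $G$ be a graph with adjacency matrix $\mat{G}$ and with no independent set of size $s$. Then the matrix
\begin{equation}\label{eq:B}
\mat{B}=(s-1)(\mat{I}+\mat{G})-\mat{1}\mat{1}^\top
\end{equation}
satisfies $\mat{u}^\top\mat{B}\mat{u}\geq0$ for every vector $\mat{u}$ with nonnegative entries.
\end{theorem}

The other standard facts that we use are stated in Appendix~\ref{app:facts}.

\section{Probabilistic Approximate Minimization}
We now state the problem and build its hard instances.

\subsection{Problem Formulation}
We consider a very weak form of approximate minimization. The language model is known exactly, and we only have to recognize which of two extreme situations occurs. Throughout the paper $c=1/6400$. We have not tried to optimize this constant.

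\begin{definition}
Let $C\geq1$ be an integer. An instance of $\textsc{Gap}_C$ consists of integers $T\leq k$, written in unary, and a WFA with rational weights and at most $k$ states that computes a probability distribution $P$ with support $\Sigma^T$. The task is to distinguish between two cases.
\begin{description}
\item[Yes.] Some PA with at most $k$ states computes a distribution $P^*$ on $\Sigma^T$ such that $|P^*(w)-P(w)|\leq k^{-C}P(w)$ for all $w$.
\item[No.] The function $Q$ of every positive model with at most $2^{k^c}$ states has $\ov(P,Q)\leq2^{-k^c}$.
\end{description}
\end{definition}

We will reduce 3-SAT to $\textsc{Gap}_C$ for every $C$. It is important that $C$ is arbitrary. An algorithm running in a given polynomial time cannot tell $P$ from $P^*$ once $C$ is large, and this is how we will reach black boxes that are exactly PAs.

\subsection{Assumptions}
The reduction is deterministic and unconditional. We use the NP-complete version of 3-SAT in which every clause contains three distinct variables. The hypothesis $\mathrm{NP}\neq\mathrm{RP}$ is needed only to exclude randomized extraction algorithms.

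Our results concern nonnegative \emph{weights}. They do not apply to models that guarantee nonnegative values by other means, such as the quadratic automata of \citet{Bailly}. Moreover, when the black box is exactly a PA, we assume that its probabilities are available to an arbitrary inverse-polynomial precision, but not exactly.

\subsection{Hiding a Bit}\label{sec:bit}
Let $q=2^b\geq8$, and let $m\geq q^3$ be a power of two. An \emph{array} is a map $X:\F_m\times\F_m\to\F_2^b$, written as a string of $m^2b$ bits. A \emph{slot} is a concatenation $\omega=XYZ$ of three arrays. We fix an $\F_2$-linear surjection
\begin{equation*}
h=(h_1,h_2,h_3):\F_m\to\F_2^b\times\F_2^b\times\F_2^b.
\end{equation*}

The bit $0$ is represented by the uniform distribution $U$ on slots. The bit $1$ is represented by the following distribution $U_1$. Draw $(i,j,\ell)\in\F_m^3$ uniformly, and \emph{plant} the three entries
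\begin{equation}\label{eq:plant}
X(i,j)=h_1(ij\ell),\qquad Y(j,\ell)=h_2(ij\ell),\qquad Z(\ell,i)=h_3(ij\ell),
\end{equation}
where $ij\ell$ is the product in $\F_m$. All other entries are independent and uniform. We set
\begin{equation*}
F(\omega)=U_1(\omega)/U(\omega)-1,
\end{equation*}
so that $\E_UF=0$. The first lemma says that no slot, however atypical, reveals much about the bit. Its proof is the Cauchy--Schwarz argument of \citet{BNS}.

\begin{lemma}\label{lem:hide}
For every slot $\omega$ we have $|F(\omega)|\leq2q^3m^{-1/4}$.
\end{lemma}
\begin{proof}
The ratio $U_1(\omega)/U(\omega)$ is $q^3$ times the fraction of triples that satisfy Equation~\ref{eq:plant}. We expand the indicator of this equation in the $q^3$ characters of $\F_2^{3b}$. The trivial character contributes $1$. Thus $F(\omega)$ is a sum of $q^3-1$ terms of the form
\begin{equation*}
\Gamma=\E_{i,j,\ell}\,\chi(ij\ell)f_1(i,j)f_2(j,\ell)f_3(\ell,i),
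\end{equation*}
where $f_1,f_2,f_3$ take values in $\{-1,1\}$. Here $\chi$ is an additive character of $\F_m$, which is nontrivial because $h$ is surjective. By the Cauchy--Schwarz inequality in $(i,j)$,
\begin{equation*}
\Gamma^2\leq\E_{\ell,\ell'}\,\E_{i,j}\,\chi\big(ij(\ell+\ell')\big)\,f_2(j,\ell)f_2(j,\ell')\,f_3(\ell,i)f_3(\ell',i).
\end{equation*}
For $\ell\neq\ell'$, the matrix with entries $\chi(ij(\ell+\ell'))$ has orthogonal rows, and hence spectral norm $\sqrt m$. The inner average is then at most $m^{-1/2}$. It follows that $\Gamma^2\leq m^{-1}+m^{-1/2}$, and so $|\Gamma|\leq2m^{-1/4}$.
\end{proof}

The bit can still be read in expectation. For $x,y\in\F_2^b$, let $\kappa(x,y)=1-1/q$ if $x=y$, and $\kappa(x,y)=-1/q$ otherwise. We define
\begin{equation*}
t(\omega)=\Big(1-\frac1q\Big)^{-3}\sum_{i,j,\ell}\kappa\big(X(i,j),h_1(ij\ell)\big)\,\kappa\big(Y(j,\ell),h_2(ij\ell)\big)\,\kappa\big(Z(\ell,i),h_3(ij\ell)\big).
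\end{equation*}
Note that $|t(\omega)|\leq m^3$. The essential feature of the next lemma is the asymmetry between its two bounds: independent flat arrays can make the mean of $t$ positive, but only slightly negative.

\begin{lemma}\label{lem:bind}
We have $\E_Ut=0$ and $\E_U[tF]=1$. If the arrays $X,Y,Z$ are independent and each has an $L$-flat distribution, then
\begin{equation}\label{eq:bind}
-\Lambda/\sqrt q\;\leq\;\E\,t(XYZ)\;\leq\;\Lambda,\qquad\text{where }\Lambda=16L^{3/2}.
\end{equation}
\end{lemma}
\begin{proof}
If $x$ is uniform then $\E\,\kappa(x,y)=0$ for every $y$, which gives $\E_Ut=0$. Under $U_1$, given the planted triple, every other triple involves a uniform entry and contributes $0$. The planted triple contributes $1$. Hence $\E_U[tF]=\E_{U_1}t-\E_Ut=1$.

For the second statement, let $\nu_{ij}$ be the distribution of $X(i,j)$, and let $\mat{D}_1$ be the matrix with entries $\mat{D}_1(i,j)=\KL(\nu_{ij}\|U)^{1/2}$. By flatness and Lemma~\ref{lem:kl},
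\begin{equation*}
\norm{\mat{D}_1}_F^2\leq L,\qquad\Big|\sqrt{\nu_{ij}(x)}-q^{-1/2}\Big|\leq\mat{D}_1(i,j)\quad\text{for all }x\in\F_2^b.
\end{equation*}
The sum $\sqrt{\nu_{ij}(x)}+q^{-1/2}$ is always at most $2$, and it is at most $2q^{-1/2}$ when $\nu_{ij}(x)\leq1/q$. Since $\E\,\kappa(X(i,j),x)=\nu_{ij}(x)-1/q$, we obtain
\begin{equation*}
-2q^{-1/2}\,\mat{D}_1(i,j)\;\leq\;\E\,\kappa(X(i,j),x)\;\leq\;2\,\mat{D}_1(i,j).
\end{equation*}
Define $\mat{D}_2$ and $\mat{D}_3$ in the same way from $Y$ and $Z$, and put $\Delta_{ij\ell}=\mat{D}_1(i,j)\mat{D}_2(j,\ell)\mat{D}_3(\ell,i)$. By independence, the mean of the summand indexed by $(i,j,\ell)$ is a product of three such expectations. It is therefore at most $8\Delta_{ij\ell}$. If it is negative, then one of its factors is negative, so it is at least $-8q^{-1/2}\Delta_{ij\ell}$. Finally,
\begin{equation*}
\sum_{i,j,\ell}\Delta_{ij\ell}=\tr(\mat{D}_1\mat{D}_2\mat{D}_3)\leq\norm{\mat{D}_1}_F\norm{\mat{D}_2}_F\norm{\mat{D}_3}_F\leq L^{3/2},
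\end{equation*}
and $(1-1/q)^{-3}\leq2$ for $q\geq8$.
\end{proof}

\subsection{Hiding an Assignment}
Next we turn a satisfying assignment into a random independent set whose low-order moments do not depend on the assignment. This is a weak form of zero knowledge, and constructions of this kind are known~\citep{DFKNS,KPT,FK}. We give a direct one. It combines secret sharing, the parity equations of \citet{Tseitin}, and the conflict graph of \citet{FGLSS}. Appendix~\ref{app:ex} shows the last step on a small example.

\begin{lemma}\label{lem:zk}
Fix an integer $D\geq2$. Given a 3-CNF formula $\varphi$, one can compute in polynomial time a graph $G$ with vertex set $V$ of size $n$, an integer $s$ with $1\leq s\leq n$, and rational numbers $\mu(S)\in[0,1]$ for all $S\subseteq V$ with $|S|\leq D$, such that the following hold.
\begin{enumerate}[(a)]
\item We have $\mu(\emptyset)=1$, and $\mu(\{u,v\})=0$ whenever $u$ and $v$ are adjacent. Moreover $\sum_{v}\mu(\{v\})=s$ and $\sum_{(u,v)\in V^2}\mu(\{u,v\})=s^2$.
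\item If $\varphi$ is satisfiable, there is a random vector $\mat{z}\in\{0,1\}^V$, taking at most $(n+1)^D$ values, with $\E\prod_{v\in S}\mat{z}(v)=\mu(S)$ whenever $|S|\leq D$.
\item If $\varphi$ is unsatisfiable, then $G$ has no independent set of size $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work over $\F_2$. Replace each variable $x$ by $D+1$ unknowns $x_0,\dots,x_D$, called its \emph{shares}, whose sum stands for $x$. For a literal $\lambda$ on the variable $x$, put $\lambda_i=x_i$ for all $i$, except that $\lambda_0=1+x_0$ if the literal is positive. Then $\sum_i\lambda_i=1$ exactly when the literal is false. Let $\Pi=\{0,\dots,D\}^3$. A clause with literals $\lambda,\lambda',\lambda''$ is true if and only if
\begin{equation}\label{eq:clause}
\sum_{\pi\in\Pi}\lambda_{\pi_1}\lambda'_{\pi_2}\lambda''_{\pi_3}=0.
\end{equation}
For each clause we introduce new unknowns $y_{\pi\pi'}=y_{\pi'\pi}$, one for each edge of the complete graph on $\Pi$, and the equations
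\begin{equation}\label{eq:local}
\sum_{\pi'\neq\pi}y_{\pi\pi'}=\lambda_{\pi_1}\lambda'_{\pi_2}\lambda''_{\pi_3}\qquad(\pi\in\Pi).
\end{equation}
Let $s$ be the total number of these equations. A vertex of $G$ is an equation together with a satisfying assignment of the unknowns that occur in it. Two vertices are adjacent if they give different values to some unknown.

Any set $\mathcal{C}$ of at most $D$ equations has a solution. Indeed, since $|\Pi|>D$, each of them contains an edge unknown that occurs in no other equation of $\mathcal{C}$. Given $S\subseteq V$ with $|S|\leq D$, let $\mathcal{C}$ be the set of equations of its vertices. We define $\mu(S)$ as the probability that a uniformly random solution of $\mathcal{C}$ agrees with all the vertices in $S$. Only a bounded number of unknowns is involved, so $\mu(S)$ can be computed by enumeration.

For (a), adjacent vertices cannot agree with the same solution. Each equation contributes $1$ to the first sum, and each ordered pair of equations contributes $1$ to the second.

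For (c), the vertices of one equation form a clique. An independent set of size $s$ therefore contains one vertex of each equation, and defines a solution of the whole system. Summing Equation~\ref{eq:local} over $\pi$ gives Equation~\ref{eq:clause}, so the sums of the shares satisfy $\varphi$.

For (b), fix a satisfying assignment, and choose all the shares uniformly at random subject to having the prescribed sums. Then, independently for each clause, choose the edge unknowns uniformly among the solutions of Equation~\ref{eq:local}. Solutions exist by Equation~\ref{eq:clause} and Lemma~\ref{lem:parity}. We claim that, for every set $\mathcal{C}$ of at most $D$ equations, the unknowns occurring in $\mathcal{C}$ form a uniformly random solution of $\mathcal{C}$.

Each equation contains at most one share of any variable. So $\mathcal{C}$ contains at most $D$ of the $D+1$ shares of each variable, and the shares in $\mathcal{C}$ are independent and uniform. Now fix all the shares, and take any values of the edge unknowns in $\mathcal{C}$ that satisfy $\mathcal{C}$. In each clause, the remaining equations form a parity system on a nonempty complete graph. Its right-hand sides sum to zero, by Equation~\ref{eq:clause} and the equations of $\mathcal{C}$. By Lemma~\ref{lem:parity}, the chosen values extend to a full solution. A projection of the uniform distribution on an affine space is uniform on its image. Hence, given the shares, the edge unknowns in $\mathcal{C}$ are uniform among the values that satisfy $\mathcal{C}$. The number of such values does not depend on the shares, and the claim follows.

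Let $\mat{z}(v)=1$ if the random solution agrees with $v$, and $\mat{z}(v)=0$ otherwise. By the claim, $\mat{z}$ has the required moments. These are at most $(n+1)^D$ linear conditions on its distribution, including the one on total mass. By Carath\'eodory's theorem, they are also met by a distribution supported on at most $(n+1)^D$ points.
\end{proof}

\subsection{Algorithm}\label{sec:alg}
We now combine the two constructions. Fix $C$, let $D=3200(C+1)$, and apply Lemma~\ref{lem:zk} to $\varphi$. Let $r$ be the least power of two that is at least $\max\{2^{17},(D+1)(n+1)^D\}$, and set
\begin{equation}\label{eq:param}
J=r^5,\qquad q=r^{10},\qquad m=r^{160},\qquad K=m^{13},\qquad k=m^{20}=r^{3200}.
\end{equation}
A \emph{block} is a concatenation of $Jn$ slots $\omega_{g,v}$, indexed by $(g,v)\in[J]\times V$ in a fixed order. It has length $T_0=3m^2bJn$. Our strings consist of $K$ blocks and have length $T=KT_0$. For fixed $C$, all these numbers are polynomial in the size of $\varphi$. They satisfy
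\begin{equation}\label{eq:facts}
n^3\leq r,\qquad T\leq m^{16},\qquad k\leq2^{r/2},\qquad k^c=\sqrt r,\qquad r^D=k^{C+1}.
\end{equation}
Algorithm~\ref{alg} summarizes the reduction. We describe its remaining steps in turn.

\begin{algorithm}[t]
\caption{\texttt{HardInstance}}\label{alg}
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{A 3-CNF formula $\varphi$}
\Output{An instance $(T,k,A)$ of $\textsc{Gap}_C$}
Compute $G,s,\mu$ by Lemma~\ref{lem:zk}, with $D=3200(C+1)$\;
Choose the parameters as in Equation~\ref{eq:param}, and construct $\F_m$ and $h$\;
Define the distribution $p$ on blocks by Equation~\ref{eq:p}\;
Build a WFA $A$ computing $P=p^{\otimes K}$\;
\Return{$(T,k,A)$}
\end{algorithm}

\paragraph*{Defining the Language Model}
For a set $I\subseteq[J]\times V$ of slot indices, let $V(I)$ be the set of vertices that occur in it. For a block $\omega$ we define
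\begin{equation}\label{eq:p}
p(\omega)=U(\omega)\sum_{|I|\leq D}\mu(V(I))\prod_{(g,v)\in I}F(\omega_{g,v}).
\end{equation}
By Lemma~\ref{lem:hide} we have $|F|\leq2r^{-10}$, and there are at most $r^6$ slots in a block. So, for every $d\geq1$,
\begin{equation}\label{eq:level}
\sum_{|I|=d}\;\prod_{(g,v)\in I}|F(\omega_{g,v})|\leq r^{-d}.
\end{equation}
In particular $\frac23U\leq p\leq\frac43U$. Since $\E_UF=0$, the values of $p$ sum to $1$. Thus $p$ is a probability distribution, whether or not $\varphi$ is satisfiable. Our language model $P=p^{\otimes K}$ emits $K$ independent blocks with this distribution.

\paragraph*{Building the WFA}
The automaton chooses the set $I$ while it reads a block. It stores its position in the string, and the current values of $|I|$ and $V(I)$. It also stores the \emph{mode} of the current slot, which is either ``uniform'' or a triple in $\F_m^3$. On entering a slot, it branches in three ways:
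\begin{itemize}
\item it leaves $I$ unchanged and uses the uniform mode, with weight $1$;
\item it adds the slot to $I$ and uses the uniform mode, with weight $-1$;
\item it adds the slot to $I$ and uses a triple, with weight $m^{-3}$ for each triple.
\end{itemize}
The last two options are available only while $|I|<D$. Each letter has weight $1/2$, except in the entries planted by the current triple. There, a letter has weight $1$ if it agrees with Equation~\ref{eq:plant}, and weight $0$ otherwise. A slot therefore contributes $U$ if it is not in $I$, and $U_1-U=UF$ if it is. At the end of a block, the automaton multiplies by $\mu(V(I))$ and resets $I$ to the empty set. Its final weight is $1$ at position $T$ and $0$ elsewhere.

This WFA computes $P$. The pair $(|I|,V(I))$ takes at most $(D+1)(n+1)^D\leq r$ values, so the number of states is at most
\begin{equation}\label{eq:states}
(T+1)\,r\,(m^3+1)\leq k.
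\end{equation}
Its weights are rational and can be written down in polynomial time.

\section{Error and Hardness}
We now bound the error of the best probabilistic approximation of $P$. We start with the case of a satisfiable formula.

\begin{theorem}\label{thm:yes}
If $\varphi$ is satisfiable, there is a distribution $p^*$ on blocks with
\begin{equation}\label{eq:close}
|p^*(\omega)-p(\omega)|\leq\tfrac43\,r^{-D-1}\,U(\omega)\quad\text{for all }\omega,
\end{equation}
such that both $p^*$ and $P^*=(p^*)^{\otimes K}$ are computed by PAs with at most $k$ states. Moreover $|P^*(w)-P(w)|\leq k^{-C}P(w)$ for all $w$.
\end{theorem}
\begin{proof}
To generate a block, draw $\mat{z}$ as in Lemma~\ref{lem:zk}(b). Then draw the slots independently, taking $\omega_{g,v}$ from $U_1$ if $\mat{z}(v)=1$ and from $U$ otherwise. A PA can do this, once or $K$ times, by storing the position, the value of $\mat{z}$ and the mode of the current slot. Since $\mat{z}$ takes at most $r$ values, Equation~\ref{eq:states} bounds the number of states. The distribution of a block is
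\begin{equation*}
p^*(\omega)=U(\omega)\;\E\prod_{(g,v)}\big(1+\mat{z}(v)F(\omega_{g,v})\big).
\end{equation*}
Expand the product. As $\mat{z}$ has entries in $\{0,1\}$, the term indexed by a set $I$ has coefficient $\E\prod_{v\in V(I)}\mat{z}(v)$. This lies in $[0,1]$, and it equals $\mu(V(I))$ when $|I|\leq D$. Summing Equation~\ref{eq:level} over $d>D$ gives Equation~\ref{eq:close}.

Since $p\geq\frac23U$, we have $|p^*/p-1|\leq2r^{-D-1}$. As $2Kr^{-D-1}\leq1$, it follows that
\begin{equation*}
|P^*/P-1|\leq(1+2r^{-D-1})^K-1\leq4Kr^{-D-1}\leq k\,r^{-D}=k^{-C}.\qedhere
\end{equation*}
\end{proof}

For an unsatisfiable formula, we separate $P$ from all positive models with a statistical test. Let $\mat{B}$ be the matrix of Equation~\ref{eq:B} for $G$ and $s$. Its entries satisfy $\sum_{u,v}|\mat{B}(u,v)|\leq n^3\leq r$. For a block $\omega$ we define
\begin{equation*}
\Psi(\omega)=\frac1{J(J-1)}\sum_{g\neq g'}\;\sum_{u,v\in V}\mat{B}(u,v)\,t(\omega_{g,u})\,t(\omega_{g',v}),
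\end{equation*}
so that $|\Psi|\leq rm^6$.

\begin{lemma}\label{lem:test}
We have $\E_p\Psi=-s\leq-1$. If $\varphi$ is unsatisfiable, and the arrays of a random block are independent with $4r$-flat distributions, then $\E\Psi\geq-1/2$.
\end{lemma}
\begin{proof}
Let $g\neq g'$. We compute $\E_p[t(\omega_{g,u})t(\omega_{g',v})]$ from Equation~\ref{eq:p}. Since $\E_UF=\E_Ut=0$ and $\E_U[tF]=1$, only the set $I=\{(g,u),(g',v)\}$ contributes, and the result is $\mu(\{u,v\})$. By Lemma~\ref{lem:zk}(a),
\begin{equation*}
\E_p\Psi=\sum_{u,v}\mat{B}(u,v)\,\mu(\{u,v\})=(s-1)s-s^2=-s.
\end{equation*}

Now let the arrays be independent and $4r$-flat, and put $\btau_g(v)=\E\,t(\omega_{g,v})$. Distinct slots are independent, so
\begin{equation*}
\E\Psi=\frac1{J(J-1)}\sum_{g\neq g'}\btau_g^\top\mat{B}\btau_{g'}.
\end{equation*}
By Lemma~\ref{lem:bind}, the entries of $\btau_g$ lie in $[-\Lambda/\sqrt q,\Lambda]$, where $\Lambda^2=2^{14}r^3$. Let $\mat{u}_g$ be obtained from $\btau_g$ by replacing its negative entries with zeros. This changes each term $\btau_g^\top\mat{B}\btau_{g'}$ by at most $2r\Lambda^2/\sqrt q$. The vector $\mat{u}=\sum_g\mat{u}_g$ is nonnegative, so Lemma~\ref{lem:zk}(c) and Theorem~\ref{thm:ms} give
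\begin{equation*}
\sum_{g\neq g'}\mat{u}_g^\top\mat{B}\mat{u}_{g'}=\mat{u}^\top\mat{B}\mat{u}-\sum_g\mat{u}_g^\top\mat{B}\mat{u}_g\geq-Jr\Lambda^2.
\end{equation*}
We conclude that
\begin{equation*}
\E\Psi\geq-r\Lambda^2\Big(\frac2{\sqrt q}+\frac1{J-1}\Big)\geq-2^{14}r^4\cdot\frac4{r^5}\geq-\frac12.\qedhere
\end{equation*}
\end{proof}

A positive model need not emit independent flat arrays. The arrays do become independent once we condition on the states between them. They also become flat once we discard a set of strings that $P$ almost never produces.

\begin{theorem}\label{thm:no}
If $\varphi$ is unsatisfiable, the function $Q$ of every positive model with at most $2^r$ states satisfies $\ov(P,Q)\leq3\cdot2^{-r}$.
\end{theorem}
\begin{proof}
Write a string of length $T$ as a sequence of arrays $X_1\cdots X_R$. Summing over the states at the boundaries of the arrays, we have
\begin{equation*}
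Q(X_1\cdots X_R)=\sum_{\sigma_0,\dots,\sigma_R}\balpha(\sigma_0)\,\bbeta(\sigma_R)\prod_{i=1}^R\mat{A}_{X_i}(\sigma_{i-1},\sigma_i).
\end{equation*}
For each pair of states, the function $X\mapsto\mat{A}_X(\sigma,\sigma')$ is nonnegative. Unless it vanishes identically, we normalize it to a distribution on arrays. Let $\mathcal{N}$ be the set of these distributions, so that $|\mathcal{N}|\leq2^{2r}$. On $\Sigma^T$, the function $Q$ is then a nonnegative combination of products $\nu_1\otimes\dots\otimes\nu_R$ with all $\nu_i\in\mathcal{N}$. The coefficients sum to $Q(\Sigma^T)\leq1$.

Call an array $X$ \emph{light} if $\nu(X)\leq2^{4r}U(X)$ for every $\nu\in\mathcal{N}$. For one $\nu$, this inequality fails on a set of uniform measure at most $2^{-4r}$. Hence the arrays that are not light have uniform measure at most $2^{-2r}$. Let $\bar\Psi$ be the average of $\Psi$ over the $K$ blocks of a string, and let
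\begin{equation*}
\mathcal{E}=\{w\in\Sigma^T:\text{all the arrays of $w$ are light and }\bar\Psi(w)\leq-3/4\}.
\end{equation*}
Whenever the blocks are independent, Theorem~\ref{thm:hoeffding} bounds the probability that $\bar\Psi$ deviates from its mean by at least $1/4$, in a given direction, by
\begin{equation}\label{eq:dev}
\exp\Big(-\frac{K}{32r^2m^{12}}\Big)=\exp\Big(-\frac m{32r^2}\Big)\leq2^{-r}.
\end{equation}

Under $P$, since $p\leq\frac43U$, the probability that some array is not light is at most $\frac43T\,2^{-2r}\leq2^{-r}$. The mean of $\bar\Psi$ is at most $-1$, by Lemma~\ref{lem:test}. Together with Equation~\ref{eq:dev}, this gives $P(\Sigma^T\setminus\mathcal{E})\leq2\cdot2^{-r}$.

Now consider one product $\nu_1\otimes\dots\otimes\nu_R$. If some $\nu_i$ gives mass less than $2^{-r}$ to the light arrays, then the product gives mass less than $2^{-r}$ to $\mathcal{E}$. Otherwise, we condition on the event that all the arrays are light, which can only increase the probability of $\mathcal{E}$. The arrays remain independent, and their distributions are now bounded by $2^{5r}U\leq e^{4r}U$. By Lemma~\ref{lem:test} the mean of $\bar\Psi$ is at least $-1/2$, so Equation~\ref{eq:dev} bounds the probability of $\mathcal{E}$ by $2^{-r}$.

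Summing over the products gives $Q(\mathcal{E})\leq2^{-r}$, and the theorem follows from Equation~\ref{eq:event}.
\end{proof}

Our main result is now immediate.

\begin{theorem}\label{thm:main}
For every integer $C\geq1$, the problem $\textsc{Gap}_C$ is NP-hard under deterministic polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg} runs in polynomial time. By Theorem~\ref{thm:yes}, it maps satisfiable formulas to Yes instances. By Theorem~\ref{thm:no}, it maps unsatisfiable formulas to No instances, because $k^c=\sqrt r\leq r-2$.
\end{proof}

We turn to extraction from a black box that is exactly a PA. The next theorem places no bound on the size of the output other than the running time. It asks only for total variation distance $1-k^{-d}$, where $1$ is trivial.

\begin{theorem}\label{thm:blackbox}
Let $d\geq1$ be an integer. Suppose that a randomized algorithm has the following property. Given integers $T\leq k$, and a black box for a distribution $P^*$ on $\Sigma^T$ computed by a PA with at most $k$ states, it runs in time $k^d$, using sampling queries and probability queries of precision $k^{-d}$. With probability at least $2/3$, it returns a PA with rational weights whose function $Q$ satisfies $\ov(P^*,Q)\geq k^{-d}$. Then $\mathrm{NP}=\mathrm{RP}$.
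\end{theorem}
\begin{proof}
We use the algorithm to solve $\textsc{Gap}_C$ for $C=d+1$. We may assume that $k$ is larger than any given constant, since in our reduction this excludes only finitely many formulas. From the WFA of the instance we can compute all prefix probabilities of $P$ exactly in polynomial time. We can therefore also sample continuations letter by letter, up to an exponentially small error. We run the algorithm for $k^d$ steps, answering its queries according to $P$, and we reject unless it returns a PA. If it does, we estimate
\begin{equation*}
\ov(P,Q)=\E_{w\sim P}\min\{1,Q(w)/P(w)\}
\end{equation*}
from $O(k^{2d})$ samples, to within $k^{-d}/8$ with probability at least $0.99$. We accept if the estimate is at least $k^{-d}/4$.

On a No instance, any PA returned has at most $k^d\leq2^{k^c}$ states, so its overlap with $P$ is at most $2^{-k^c}<k^{-d}/8$. We accept with probability at most $0.01$.

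On a Yes instance, every conditional probability under $P$ is within a factor $1\pm3k^{-C}$ of its value under $P^*$. Our answers to probability queries are thus valid answers for $P^*$. Each answer to a sampling query is within total variation distance $2k^{-C}$ of a correct one. So our simulation can be coupled with a run on $P^*$ in such a way that the two differ with probability at most $2k^{d-C}=2/k$. When they agree and that run succeeds,
\begin{equation*}
\ov(P,Q)\geq\ov(P^*,Q)-k^{-C}\geq k^{-d}/2.
\end{equation*}
Hence we accept with probability at least $0.6$. By Theorem~\ref{thm:main} we obtain $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$~\citep{Ko}.
\end{proof}

Finally, we return to the error measure of \citet{LPR21}.

\begin{theorem}\label{thm:spectral}
For every integer $C\geq1$ the following problem is NP-hard. The input consists of $k$ in unary, a rational $\rho>0$, and a WFA with at most $k$ states computing a probability distribution $p$. One must distinguish between two cases:
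\begin{enumerate}[(i)]
\item some PA with at most $k$ states computes a function $f$ with $\norm{\mat{H}_p-\mat{H}_f}\leq\rho$;
\item every WFA with nonnegative weights and at most $2^{k^c}$ states computes a function $f$ with $\norm{\mat{H}_p-\mat{H}_f}>k^C\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
We stop the WFA of Section~\ref{sec:alg} after one block, so that it computes $p$. Let $\rho=2^{-T_0/2}k^{-C-1}$, which is rational because $T_0$ is even. If $\varphi$ is satisfiable, Remark~\ref{rem:hankel} and Equation~\ref{eq:close} give
\begin{equation*}
\norm{\mat{H}_p-\mat{H}_{p^*}}=\norm{p-p^*}_2\leq r^{-D}\,2^{-T_0/2}=\rho.
\end{equation*}

Let $\varphi$ be unsatisfiable, let $f$ be computed by a WFA with nonnegative weights and at most $2^{k^c}$ states, and let $f_0$ be its restriction to $\Sigma^{T_0}$. Suppose that $\norm{p-f_0}_1\leq1/(2K)$. Then the distribution $\bar f=f_0/\norm{f_0}_1$ satisfies $\norm{p-\bar f}_1\leq1/K$. Hence $\norm{P-\bar f^{\otimes K}}_1\leq1$, that is, $\ov(P,\bar f^{\otimes K})\geq1/2$. On the other hand, we can compute $\bar f^{\otimes K}$ by rescaling the WFA, adding a position counter, and restarting it at each block. This gives a positive model with at most $(T+1)2^{\sqrt r}\leq2^r$ states, contradicting Theorem~\ref{thm:no}. By Remark~\ref{rem:hankel} and the Cauchy--Schwarz inequality, we conclude that
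\begin{equation*}
\norm{\mat{H}_p-\mat{H}_f}\geq\norm{p-f_0}_2\geq2^{-T_0/2}\norm{p-f_0}_1>\frac{2^{-T_0/2}}{2K}\geq k^C\rho.\qedhere
\end{equation*}
\end{proof}

All these results measure the error on whole strings. If one only asks for a constant average loss $\epsilon$ in relative entropy per letter, a $k$-state hidden Markov model can be replaced by a Markov model of order $O(\epsilon^{-1}\log k)$, which has polynomial size over two letters~\citep{Sharan}.

\section{Related Work}

Approximate minimization with weights of arbitrary sign was developed by \citet{BPP19} in the $\ell^2$ norm. The spectral norm was treated by \citet{BLPPR21} and \citet{LPR21} for one letter, and \citet{LPR22} proposed a framework for larger alphabets. Some distributions computed by WFAs are computed by no PA~\citep{Jaeger,DenisEsposito}. Methods that do return PAs rely on extra structure, such as determinism~\citep{Weiss} or full-rank conditions~\citep{MosselRoch,Anandkumar}. Theorem~\ref{thm:blackbox} shows that some restriction of this kind is unavoidable.

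The closest earlier hardness results are the following. \citet{AbeWarmuth} showed that approximate maximum-likelihood training of two-state PAs is hard when the alphabet is part of the input. \citet{KieferWachter} showed that exact minimization of PAs is NP-hard, as is nonnegative matrix factorization~\citep{Vavasis}. In all three problems the size of the output is prescribed. \citet{Kearns} allow outputs of any size, but they assume the hardness of noisy parity, and their hard distributions are easy to learn with queries. On the positive side, WFAs can be learned exactly from membership and equivalence queries~\citep{Beimel}. Learning from conditional queries was studied by \citet{Mahajan}, solved for all low-rank distributions by \citet{LiuMoitra}, and extended to models of low logit rank, with logit queries, by \citet{GLS}. None of these algorithms returns a PA. Together with the result of \citet{LiuMoitra}, Theorem~\ref{thm:blackbox} separates proper from improper learning of hidden Markov models, assuming $\mathrm{NP}\neq\mathrm{RP}$.

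Large gaps in the size of the output are known for other problems, notably for consistent deterministic automata~\citep{PittWarmuth} and for resolution proofs~\citep{AtseriasMuller}. Our proof borrows from several sources. Zero knowledge was used to prove hardness of approximation by \citet{FK}, and secret sharing was used to prove hardness of learning by \citet{Hirahara}. The one-sided estimate in Lemma~\ref{lem:bind} is modelled on lower bounds for set disjointness~\citep{Razborov,BravermanMoitra}, which already yield exponential gaps between rank and nonnegative rank. What we add is a construction that is one-sided and, through the discrepancy bound of \citet{BNS}, also hides its bit on every string. This combination is what allows a valid language model to carry moments that may belong to no distribution.

\section{Conclusion}

We have shown that requiring a probabilistic output changes the nature of approximate minimization. A language model can be given explicitly as a small WFA, and be extremely close to a small PA, and it is still NP-hard to find any PA that resembles it. The same holds for extraction from a black box that is exactly a PA, and for approximation in the spectral norm. Unless $\mathrm{NP}=\mathrm{RP}$, the negative weights of spectral methods therefore cannot be removed by an efficient general procedure, even one that enlarges the automaton.

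Two questions remain open. The first concerns black boxes that are exactly PAs and report their probabilities with unlimited precision. Our reduction does not cover them, because it simulates the target only up to an inverse-polynomial error. The second is whether quadratic automata can be extracted efficiently from every hidden Markov model. They guarantee nonnegative values while keeping signed weights, so our lower bound does not apply to them.

\appendix

\section{Example}\label{app:ex}
We illustrate how the numbers $\mu(S)$ can be well defined without being the moments of a distribution. Consider the $s=3$ equations
\begin{equation*}
x+y=1,\qquad y+z=1,\qquad z+x=1
\end{equation*}
over $\F_2$. Any two of them have a common solution, but the three together do not. The conflict graph has six vertices, and its non-adjacent pairs form a hexagon, so it has no independent set of size $3$. Define $\mu$ as in Lemma~\ref{lem:zk} with $D=2$, and let $\mat{M}(u,v)=\mu(\{u,v\})$. If we order the vertices along the hexagon, then $\mat{M}$ and $\mat{B}$ are the circulant matrices with first rows
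\begin{equation*}
\tfrac12\,(1,1,0,0,0,1)\qquad\text{and}\qquad(1,-1,1,1,1,-1).
\end{equation*}
We find $\sum_{u,v}\mat{B}(u,v)\mat{M}(u,v)=-3$. By Theorem~\ref{thm:ms}, $\mat{M}$ is not the second-moment matrix of any nonnegative random vector. Equation~\ref{eq:p} nevertheless turns these numbers into a probability distribution, because $F$ is uniformly small.

\section{Standard Facts}\label{app:facts}

\subsection*{Relative Entropy}
The following inequalities are used in Lemma~\ref{lem:bind}.
\begin{lemma}\label{lem:kl}
If $\nu$ is a distribution on a product of finite sets, with marginals $\nu_i$, then $\sum_i\KL(\nu_i\|U)\leq\KL(\nu\|U)$. Moreover, every distribution $\nu$ on a finite set satisfies
\begin{equation*}
\sum_x\Big(\sqrt{\nu(x)}-\sqrt{U(x)}\Big)^2\leq\KL(\nu\|U).
\end{equation*}
\end{lemma}
\begin{proof}
The first inequality is the subadditivity of entropy. For the second, let $\gamma=\sum_x\sqrt{\nu(x)U(x)}$. Jensen's inequality gives $\KL(\nu\|U)\geq-2\ln\gamma\geq2(1-\gamma)$, and $2(1-\gamma)$ equals the sum of squares.
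\end{proof}

\subsection*{Parity Equations on a Graph}
The next fact is used in Lemma~\ref{lem:zk}.
\begin{lemma}\label{lem:parity}
Suppose that the vertices of a nonempty complete graph carry values in $\F_2$ with sum zero. Then one can assign values to the edges so that, at each vertex, the incident edges sum to the value of the vertex.
\end{lemma}
\begin{proof}
Choose a root. Give the edge between the root and any other vertex the value of that vertex, and give all the remaining edges the value $0$. The equation at the root holds because the total sum is zero.
\end{proof}

\subsection*{Hoeffding's Inequality}
We use this bound in Theorems~\ref{thm:no} and~\ref{thm:blackbox}.
\begin{theorem}[\citet{Hoeffding}]\label{thm:hoeffding}
Let $\bar\xi$ be the average of $K$ independent random variables with values in $[-M,M]$. For every $\delta>0$, each of the events $\bar\xi-\E\bar\xi\geq\delta$ and $\bar\xi-\E\bar\xi\leq-\delta$ has probability at most $\exp\big(-K\delta^2/(2M^2)\big)$.
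\end{theorem}

\end{document}
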